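# Tight Guarantees for Locally Penalized Federated Methods in Constrained Personalized Learning: The Exponent Is 7/4

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained personalized federated learning, each agent must keep its model in a private convex set. The PCE-FedAvg method of Ebrahimi, Burbano, and Yousefian handles these sets through local penalties and returns nearly feasible models after $\mathcal O(\epsilon^{-2})$ communication rounds. We determine how far this guarantee can be improved. For the original output, it is tight. If the method is retuned, takes enough local steps to average out the gradient noise, and ends with one local projection, then $\mathcal O(\epsilon^{-7/4})$ rounds yield exactly feasible $\epsilon$-optimal models. Our main result is a matching lower bound. It holds for every stepsize, every number $H\ge2$ of local steps, every differentiable convex penalty of the distance, and every local post-processing of the iterates. The hard instances have exact gradients and dimension at most four. The two bounds also match in the number of agents, the smoothness, the gradient size, and the initial distance.

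## 1. INTRODUCTION

Federated learning (FL) saves communication by letting agents take several gradient steps between synchronizations. To accommodate agents with different operational requirements, Ebrahimi, Burbano, and Yousefian [1] introduced the problem

$$
\min_{\mathbf x}\ f(\mathbf x)\triangleq\frac1m\sum_{i=1}^m\Big(f_i(\bar x)+\frac{\sigma_i}{2}|x_i-\bar x|^2\Big)\quad\text{s.t.}\quad x_i\in X_i\subseteq\mathbb R^n,\ \ i\in[m],\tag{CP-FL}
$$

where $\mathbf x=(x_1,\dots,x_m)$ and $\bar x$ is the average of the blocks. In their method, PCE-FedAvg, each agent updates a copy of all blocks and penalizes the distance of its own block to its own set. They prove a two-sided objective gap of $\mathcal O(R^{-1/2})$ and a squared infeasibility of $\mathcal O(R^{-1})$ after $R$ rounds.

Without constraints or noise, heterogeneous FedAvg has the rate $R^{-2/3}$. One may therefore hope to recover this rate with a better penalty or a better output. We show that the best attainable rate lies strictly between the two, at $R^{-4/7}$.

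To see where this exponent comes from, let $\tau$ be the stepsize times the number of local steps. Suppose that the penalty holds the iterates at distance $D$ from the feasible set.

- Even after a projection, this distance costs $D^2$.
- During a round, the direction of the penalty force can turn by an angle $\tau/D$ along a path of length $\tau$. This can stall the method at error $\tau^2/D$.

Every penalty thus leaves an error of order $\tau^{4/3}$. Balancing this against the optimization error $1/(\tau R)$ gives $R^{-4/7}$.

**Related Work.** For unconstrained FedAvg, the $R^{-2/3}$ heterogeneity term appears in the upper bounds of [2], [3]. Lower bounds were developed in [4]–[7] and refined recently in [8]. On the convex class considered here, their exponent for exact gradients is $2/3$, which leaves the range between $\epsilon^{-3/2}$ and $\epsilon^{-2}$ open for PCE-FedAvg. Our upper bound uses the standard local SGD argument [2], [9]. Our example for large stepsizes uses the client-drift mechanism of [4].

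Projecting only once, at the end, is an idea from [10], [11]. For the squared-distance penalty with weight $\rho$, Mishchenko and Richtárik [12, Thms. 1 and 2] bound the error of the projected minimizer by $\mathcal O(1/\rho)$ under smoothness, and its squared infeasibility before projection by $\mathcal O(1/\rho^2)$ under convexity. We combine the two properties to obtain an objective error of $\mathcal O(1/\rho^2)$. Arguing from indistinguishable instances is classical [13].

Our lower bound concerns locally penalized methods. Methods without local steps can be faster: accelerated projected gradient with large minibatches [14] needs $\mathcal O(\epsilon^{-1/2})$ rounds.

**Contributions.**

- We prove an $\Omega(\epsilon^{-7/4})$ lower bound for PCE-FedAvg that holds for all stepsizes, penalty shapes, and local output rules.
- We attain it with the quadratic penalty and one local projection. This improves the complexity in [1], gives exact feasibility, and needs no assumption on the penalized minimizers.
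- We determine the worst-case error of each small-stepsize tuning, and show that the rates in [1] are tight for the unprojected output.

**Notation.** We write $|\cdot|$ and $a\cdot b$ for the Euclidean norm and inner product on $\mathbb R^n$. On $\mathbb R^{mn}$ we use $\langle\mathbf x,\mathbf y\rangle\triangleq\frac1m\sum_ix_i\cdot y_i$ and its norm $\|\cdot\|$. Gradients on $\mathbb R^{mn}$ refer to this inner product. We set $\operatorname{Var}(\mathbf x)\triangleq\frac1m\sum_i|x_i-\bar x|^2$ and let $\Pi$ be the projection onto $\prod_iX_i$, which acts block by block. The letter $c$ denotes positive absolute constants that may change from line to line.

## 2. Proposed Algorithm

Call $\psi:[0,\infty)\to[0,\infty)$ a *penalty slope* if it is continuous, nondecreasing, and $\psi(0)=0$. The associated force is

$$
N_i(u)\triangleq\psi(\operatorname{dist}(u,X_i))\,\frac{u-\Pi_{X_i}[u]}{\operatorname{dist}(u,X_i)},\qquad N_i(u)\triangleq0\ \text{ for }u\in X_i .
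$$

The method of [1] uses $\psi(s)=\rho s$. Other choices give power and Huber penalties, a full projection as the correction ($\psi(s)=s/\gamma$), and a proximal step on an exact penalty ($\psi(s)=\min\{s/\gamma,\rho\}$).

**Algorithm 1** (PCE-FedAvg with a general penalty and a final projection).

*Input:* initial point $\mathbf x^0$, stepsize $\gamma>0$, penalty slope $\psi$, and integers $H,R\ge1$.

1. In each of $R$ rounds, every agent $i$ copies the server's vector and takes $H$ steps. Let $u$ be its own block, $z$ the average of its blocks, $d=u-z$, and $\tilde g$ a stochastic gradient of $f_i$ at $z$. A step subtracts
$$\gamma\big(\tfrac1m\tilde g+N_i(u)+\sigma_i\tfrac{m-1}{m}d\big)$$
from its own block and $\gamma\big(\tfrac1m\tilde g-\tfrac{\sigma_i}{m}d\big)$ from every other block.
2. At the end of each round, the server averages the agents' vectors block by block.
3. Let $\mathbf x_{i,k}$ be agent $i$'s vector at step $k$, let $\mathbf y_k\triangleq\frac1m\sum_i\mathbf x_{i,k}$, and let $K\triangleq RH$. Form $\widehat{\mathbf x}\triangleq\frac1K\sum_{k<K}\mathbf y_k$. Agent $i$ returns $\Pi_{X_i}[\widehat x_i]$.

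The output analyzed in [1] is $\widehat{\mathbf x}$. Throughout, $\tau\triangleq\gamma H$.

**Output rules.** In the lower bounds, Step 3 may be replaced by any *output rule*. Under such a rule, agent $i$ returns a point of $X_i$ that is an arbitrary, possibly randomized, function of $X_i$, all the losses and weights $\sigma_j$, and all the iterates of all the agents. Only the other agents' sets are withheld.

## 3. Methodology

For the upper bound we take $\psi(s)=\rho s$ and define

$$
F_i(\mathbf x)\triangleq f_i(\bar x)+\tfrac{\sigma_i}2|x_i-\bar x|^2,\qquad \Phi_i(\mathbf x)\triangleq F_i(\mathbf x)+\tfrac\rho2\operatorname{dist}^2(x_i,X_i).
$$

As observed in [1], a local step is a stochastic gradient step on $\Phi_i$. In our normalization its stepsize is $\eta\triangleq\gamma/m$, and every block of its noise equals $\tilde g-\nabla f_i(z)$.

Let $\mathbf x^*$ solve (CP-FL). Set $f^*\triangleq f(\mathbf x^*)$, $\mathbf q\triangleq\nabla f(\mathbf x^*)$, and $W(\mathbf x)\triangleq f(\mathbf x)-f^*-\langle\mathbf q,\mathbf x-\mathbf x^*\rangle$. We measure progress by

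$$
\Psi(\mathbf x)\triangleq\frac1m\sum_i\Phi_i(\mathbf x)-f^*+\frac{\|\mathbf q\|^2}{2\rho}
=\langle\mathbf q,\Pi\mathbf x-\mathbf x^*\rangle+W(\mathbf x)+\frac\rho2\Big\|\mathbf x-\Pi\mathbf x+\frac{\mathbf q}\rho\Big\|^2. \tag{1}
$$

The identity follows by expanding the square. For convex problems, $\Psi$ is convex and all three terms on the right are nonnegative.

## 4. Main Results

Fix $m\ge2$ and $L,G,B>0$. An instance consists of a problem (CP-FL) and an initial point $\mathbf x^0$. Let $\mathcal P(L,G,B)$ be the class of instances satisfying the following assumptions.

**Assumption 4.1.** Each $f_i$ is convex and $L$-smooth, $0<\sigma_i\le L$, and each $X_i$ is nonempty, closed, and convex.

**Assumption 4.2.** Stochastic gradients are unbiased, have variance at most $\nu^2$, and use independent samples.

**Assumption 4.3.** Some solution $\mathbf x^*$ satisfies $\|\mathbf x^0-\mathbf x^*\|\le B$ and
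$$\frac1m\sum_i\big(|\nabla f_i(\bar x^*)|^2+\sigma_i^2|x_i^*-\bar x^*|^2\big)\le G^2 .$$

Every problem covered by [1] meets these assumptions for some $L,G,B$.

Given $(\gamma,\psi,H,R)$, consider the worst-case expected value of $f(\text{output})-f^*$ over the instances in $\mathcal P(L,G,B)$ with $\nu=0$ and $n\le4$. Let $\mathcal E$ be its infimum over all output rules. Define

$$
\epsilon_0\triangleq\frac{\min\{G,LB\}^2}{m^2L},\qquad R_\epsilon\triangleq\frac{mL^{1/4}G^{3/2}B^2}{\epsilon^{7/4}},\qquad \tau_\epsilon\triangleq\frac{mB^2}{\epsilon R_\epsilon}=\frac{\epsilon^{3/4}}{L^{1/4}G^{3/2}} .
$$

**Theorem 4.4.** Let $0<\epsilon\le\epsilon_0$. The following hold for Algorithm 1.

(i) **[Upper Bound]** Let $\psi(s)=\rho s$ with $\rho=G\sqrt{L/\epsilon}$. Let $\tau=\tau_\epsilon/6$, $R\ge R_\epsilon$, and
$$H\ge\frac{\nu^2}{m}\max\Big\{\frac{B^2}{R_\epsilon\epsilon^2},\frac1{G^2}\Big\}.$$
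On every instance in $\mathcal P(L,G,B)$, the output is feasible and $\mathbb E[f(\Pi\widehat{\mathbf x})]-f^*\le160\epsilon$.

(ii) **[Lower Bound]** If $R\le R_\epsilon$, then $\mathcal E\ge c\epsilon$ for every $\gamma>0$, every $H\ge2$, and every penalty slope $\psi$.

(iii) **[Error of a Given Tuning]** Let $\psi(s)=\rho s$, $\rho\ge\max\{L,G/B\}$, $\rho\tau\le c$, and $H\ge2$. Then
$$
c\min\{\epsilon_0,E\}\le\mathcal E\le128E,\qquad E\triangleq\frac{mB^2}{\tau R}+\frac{LG^2}{\rho^2}+\rho\tau^2G^2 .
$$

(iv) **[Unprojected Output]** Let $\psi(s)=\rho s$, $\rho\ge\max\{L,G/B\}$, $\rho\tau\le1$, and $R\ge m$. Some noiseless instance in $\mathcal P(L,G,B)$ has $|f(\widehat{\mathbf x})-f^*|\ge\frac1{72}GB\sqrt{m/R}$. Some such instance has $\operatorname{dist}^2(\widehat x_i,X_i)\ge G^2/(144\rho^2)$ for all $i$.

**Remark 4.5.** By (i) and (ii), the communication complexity for small $\epsilon$ is $\Theta(R_\epsilon)$. It is attained at $\rho\propto R^{2/7}$ and $\gamma H\propto R^{-3/7}$. With noise, $H$ of order $\epsilon^{-1/4}$ suffices. The leading term of the total sample count $mHR$ is then $\mathcal O(\nu^2B^2/\epsilon^2)$, as for centralized SGD.

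**Remark 4.6.** The stepsize condition of [1] implies $\rho\tau\le2/5$. For large $R$, part (iv) therefore shows that the rates $R^{-1/2}$ and $R^{-1}$ obtained there with $\rho=\sqrt R$ are both attained.

**Remark 4.7.** The condition $H\ge2$ in (ii) is necessary. For $H=1$, the drift terms in the proof of Proposition 5.2 vanish, and $\mathcal O(\epsilon^{-3/2})$ rounds suffice with exact gradients.

## 5. Convergence Analysis

In this section, $\psi(s)=\rho s$ and $\rho\ge\max\{L,G/B\}$. Since $\|\mathbf x\|^2=|\bar x|^2+\operatorname{Var}(\mathbf x)$, the function $f$ is $L$-smooth, each $F_i$ is $mL$-smooth, and each $\Phi_i$ is $2m\rho$-smooth.

Block $j$ of $\nabla F_i(\mathbf x)$ is $\nabla f_i(\bar x)+\sigma_i(m\mathbf 1_{j=i}-1)(x_i-\bar x)$. The second summand averages to zero over $j$. Assumption 4.3 thus gives

$$
\|\mathbf q\|\le G,\qquad \tfrac1m\textstyle\sum_i\|\nabla F_i(\mathbf x^*)\|^2\le mG^2. \tag{2}
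$$

**Lemma 5.1.** Let $\mathbf w\triangleq\mathbf x^*-\mathbf q/\rho$. Then $\Psi(\mathbf w)\le LG^2/(2\rho^2)$, and for all $\mathbf x$,

$$
f(\Pi\mathbf x)-f^*\le4\Psi(\mathbf x)+\frac{2LG^2}{\rho^2},\qquad \frac1m\sum_i\|\nabla\Phi_i(\mathbf x)\|^2\le8m\big(G^2+\rho\Psi(\mathbf x)\big).
$$

*Proof.* Optimality gives $\Pi\mathbf w=\mathbf x^*$. Hence $\Psi(\mathbf w)=W(\mathbf w)\le LG^2/(2\rho^2)$.

Let $\mathbf e=\mathbf x-\Pi\mathbf x$. Since $W$ is nonnegative and $L$-smooth, $\|\nabla W\|^2\le2LW$. Therefore
$$
W(\Pi\mathbf x)\le2W(\mathbf x)+L\|\mathbf e\|^2\le2W(\mathbf x)+2L\|\mathbf e+\mathbf q/\rho\|^2+2LG^2/\rho^2 .
$$
Adding $\langle\mathbf q,\Pi\mathbf x-\mathbf x^*\rangle$ and using (1) with $L\le\rho$ proves the second claim.

For the last claim, write $\nabla\Phi_i(\mathbf x)$ as the sum of four vectors. The first two are $\nabla F_i(\mathbf x^*)$ and $\nabla F_i(\mathbf x)-\nabla F_i(\mathbf x^*)$. The other two are supported on block $i$, with values $m(\rho e_i+q_i)$ and $-mq_i$. Averaged over $i$, their squared norms are at most
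$$mG^2,\qquad 2mLW(\mathbf x),\qquad m\rho^2\|\mathbf e+\mathbf q/\rho\|^2,\qquad mG^2 .$$
By (1), four times the sum of these bounds is at most $8m(G^2+\rho\Psi(\mathbf x))$. ∎

**Proposition 5.2.** If $\rho\tau\le1/6$, then

$$
\mathbb E[f(\Pi\widehat{\mathbf x})]-f^*\le\frac{24mB^2}{\tau R}+\frac{6LG^2}{\rho^2}+128\rho\tau^2G^2+\frac{8\nu^2}{mH}\Big(\frac\tau m+2\rho\tau^2\Big).
$$

*Proof.* Define
$$V_k=\tfrac1m\textstyle\sum_i\|\mathbf x_{i,k}-\mathbf y_k\|^2,\qquad \mathbf g_k=\tfrac1m\sum_i\nabla\Phi_i(\mathbf x_{i,k}),\qquad A=\tfrac1K\sum_{k<K}\mathbb E\Psi(\mathbf y_k).$$
Convexity and smoothness of $\Phi_i$ at $\mathbf x_{i,k}$ give
$$
\Psi(\mathbf y_{k+1})-\Psi(\mathbf w)\le\langle\mathbf g_k,\mathbf y_{k+1}-\mathbf w\rangle+m\rho\big(\|\mathbf y_{k+1}-\mathbf y_k\|^2+V_k\big).
$$
Given the past, $(\mathbf y_k-\mathbf y_{k+1})/\eta$ has mean $\mathbf g_k$ and variance at most $\nu^2/m$. Expanding $\|\mathbf y_{k+1}-\mathbf w\|^2$ and using $m\rho\eta\le1/2$, we obtain

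$$
\mathbb E\Psi(\mathbf y_{k+1})\le\Psi(\mathbf w)+\frac{\mathbb E\|\mathbf y_k-\mathbf w\|^2-\mathbb E\|\mathbf y_{k+1}-\mathbf w\|^2}{2\eta}+\frac{\eta\nu^2}m+m\rho\,\mathbb EV_k. \tag{3}
$$

To bound the drift, let $a_k^2=\mathbb EV_k$ and $b_k^2=\frac{\eta^2}m\sum_i\mathbb E\|\nabla\Phi_i(\mathbf y_k)\|^2$. Each map $\mathbf x\mapsto\mathbf x-\eta\nabla\Phi_i(\mathbf x)$ is nonexpansive, and $V_{k+1}\le\frac1m\sum_i\|\mathbf x_{i,k+1}-\mathbf y_k\|^2$. Within a round, we therefore have
$$a_{k+1}^2\le(a_k+b_k)^2+\eta^2\nu^2.$$
If the round starts at step $T$, then $a_T=0$, and induction gives $a_k\le\sum_{l=T}^{k-1}b_l+\eta\nu\sqrt{k-T}$. Squaring, summing, and invoking Lemma 5.1 yields
$$
\frac{m\rho}K\sum_{k<K}\mathbb EV_k\le16\rho\tau^2(G^2+\rho A)+\frac{2\rho\tau^2\nu^2}{mH}.
$$

The condition on $\rho$ gives $\|\mathbf x^0-\mathbf w\|\le2B$ and
$$\Psi(\mathbf x^0)\le GB+\tfrac{L+\rho}2B^2+\tfrac{G^2}{2\rho}\le3\rho B^2.$$
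In particular, $\Psi(\mathbf x^0)/K\le mB^2/(\tau R)$. Sum (3) over $k$, and use $\Psi\ge0$ and $16\rho^2\tau^2\le1/2$ to get
$$
\frac A2\le\frac{3mB^2}{\tau R}+\frac{LG^2}{2\rho^2}+16\rho\tau^2G^2+\frac{\nu^2}{mH}\Big(\frac\tau m+2\rho\tau^2\Big).
$$
Since $\mathbb E\Psi(\widehat{\mathbf x})\le A$, Lemma 5.1 completes the proof. ∎

## 6. Lower-Bound Analysis

In this section, gradients are exact, $\sigma_i=L$, and $\psi$ is any penalty slope. Split the agents into $I=\{1,\dots,\lfloor m/2\rfloor\}$ and its complement $J$, and let $p\triangleq|I|/m\in[\frac13,\frac12]$. Agents in the same group have the same loss, set, and initial block. A subscript $I$ or $J$ denotes the group's common value or its average. We will use

$$
\operatorname{Var}(\mathbf x)\ge p(1-p)|x_I-x_J|^2\ge\tfrac29|x_I-x_J|^2. \tag{4}
$$

### 6.1. Reduction from arbitrary output rules

Suppose that the projections computed during a run stay away from the solution. The next lemma hides a sign in the part of the set that the run never sees.

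**Lemma 6.1.** Consider an instance in $\mathcal P(L,G,B/2)$ with $n\le3$, and let $\mathbf x^*$ be its solution from Assumption 4.3. Let $\varphi:\mathbb R^n\to\mathbb R$ be affine with $\varphi(x_i^*)=0$ for $i\in I$. Suppose that, for some $h,\Delta>0$:

(a) every projection onto $X_I$ computed in the local steps satisfies $\varphi\ge h$;

(b) every feasible $\mathbf x$ with $\varphi(x_I)\ge h/2$ satisfies $f(\mathbf x)-f^*\ge\Delta$.

Then $\mathcal E\ge\frac12\min\{\Delta,LB^2/144\}$.

*Proof.* Append to each block a coordinate $t$ that starts at zero and does not enter the losses. For $s\in\{-1,1\}$, use the sets
$$
X_I^s=\{(x,t):x\in X_I,\ \varphi(x)\ge h(1-2st/B)\},\qquad X_J\times\mathbb R .
$$
The new objective is $f(\mathbf x)+\frac L2\operatorname{Var}(\mathbf t)$. It is minimized by the blocks $(x_i^*,sB/2)$, so both instances belong to $\mathcal P(L,G,B)$.

By (a), each projection onto $X_I\times\mathbb R$ along the original run lies in the subset $X_I^s$. It is therefore also the projection onto $X_I^s$. By induction, both new runs equal the original run with $t=0$.

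The outputs of group $J$ thus have the same distribution for both signs. Choose $s$ so that $st_J\le0$ with probability at least $1/2$, and consider this event. If $st_I\le B/4$, feasibility gives $\varphi(x_I)\ge h/2$, and the error is at least $\Delta$. Otherwise, (4) gives $\frac L2\operatorname{Var}(\mathbf t)\ge LB^2/144$. ∎

We first apply this to short and to long rounds.

**Lemma 6.2.** (a) $\mathcal E\ge c\min\{GB,\ LB^2,\ mB^2/(\tau R)\}$.

(b) If $H\ge2$ and $\tau L\ge\beta$ for some $\beta\in(0,1]$, then $\mathcal E\ge c\beta^2\epsilon_0$.

*Proof.* Take $n=1$ and $\mathbf x^0=0$. As long as no force acts, each agent's blocks stay equal and perform gradient descent on its loss with stepsize $\eta=\gamma/m$.

(a) Give every agent the set $[-B/2,\infty)$ and the loss $gx$, where $g=\min\{G,mB/(4\tau R)\}$. All iterates stay in $[-B/4,0]$, while every block of the solution equals $-B/2$. Apply Lemma 6.1 with $\varphi(x)=x+B/2$, $h=B/4$, and $\Delta=gB/24$.

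(b) Let $\mu=\beta/\tau\le L$, $b=\min\{G,LB\}/8$, and $\Lambda=\frac1H\sum_{k<H}(1-\eta\mu)^k$. Since $H\eta\mu=\beta/m\le1$, we have $(1-\eta\mu)^k\le1-k\eta\mu/2$ for $k<H$. Hence $1-\Lambda\ge\beta/(8m)$. Define
$$
f_I(x)=-\tfrac{1-p}p\,b\Lambda x,\qquad f_J(x)=bx+\tfrac\mu2x^2 .
$$
The average loss is $gx+\frac{\mu'}2x^2$, with $\mu'\le L$ and $g=(1-p)b(1-\Lambda)\in[\beta b/(16m),\,b]$.

Let $h=g/(2L)$, $X_I=[-h,\infty)$, and $X_J=\mathbb R$. Group $I$ moves to the right, so no force acts. The displacements of the two groups cancel at the server, so every round repeats the first.

By (4), the minimum of $f$ given $x_I=\alpha$ is
$$V(\alpha)=\min_z\big\{gz+\tfrac{\mu'}2z^2+\tfrac{L'}2(\alpha-z)^2\big\},\qquad L'=\tfrac{Lp}{1-p}\ge\tfrac L2 .$$
For $\alpha\ge-h$, we have $V'(\alpha)=(g+\mu'\alpha)L'/(L'+\mu')\ge g/6$. Thus $x_I^*=-h$ and $x_I^*-x_J^*=V'(-h)/(Lp)\in[0,3g/L]$. By the choice of $b$, the instance belongs to $\mathcal P(L,G,B/2)$. Apply Lemma 6.1 with $\varphi(x)=x+h$ and $\Delta=gh/12$. ∎

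### 6.2. Construction of fixed points

From now on the losses are linear, and $g_i$ denotes the gradient of $f_i$. Let $\gamma'\triangleq\gamma(1-1/m)$ and $\lambda\triangleq1-\gamma'L$. Write $u_k,z_k,d_k,N_k$ for an agent's own block, block average, deviation, and force at step $k$ of the first round. Algorithm 1 gives

$$
z_{k+1}=z_k-\tfrac\gamma m(g_i+N_k),\qquad d_{k+1}=\lambda d_k-\gamma'N_k,\qquad u_k=z_k+d_k. \tag{5}
$$

Assume $\tau L\le1/2$. For a sequence indexed by $0\le k<H$, a bar denotes its plain average. A tilde denotes its average with weights $w_k\propto\lambda^{H-1-k}$. Since $\lambda^H\ge1-\tau L$,

$$
Hw_k\in[1-\tau L,\,1+2\tau L]\subseteq[\tfrac12,2]. \tag{6}
$$

If $z$ and $d$ change by $\Delta z$ and $\Delta d$ over the round, the agent's own block changes by $\Delta z+\Delta d$. Each of its other blocks changes by $\Delta z-\Delta d/(m-1)$. The server therefore returns to $\mathbf x^0$ whenever the $\Delta z$ sum to zero and all agents have the same $\Delta d$.

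By (5), $\Delta d=-\gamma'\sum_k\lambda^{H-1-k}(Ld_0+N_k)$. Let $e\triangleq x_I^0-x_J^0$, so that $d_0=(1-p)e$ on $I$ and $d_0=-pe$ on $J$. We conclude that $\mathbf x^0$ is a fixed point if

$$
\tilde N_J=\tilde N_I+Le,\qquad p(g_I+\bar N_I)+(1-p)(g_J+\bar N_J)=0. \tag{7}
$$

The first round of group $I$ does not depend on the loss or set of group $J$. We can thus design it first and then choose the data of $J$ to satisfy (7).

**Lemma 6.3.** Let $\tau L\le1/2$, $g>0$, and $g_I=0$. Suppose that $L|e|\le g$ and that the first-round forces of group $I$ have norm at most $g$. Suppose also that $\tilde N_I+Le=\psi(r)\omega$, where $|\omega|=1$, $r\ge0$, and $\psi(r)\le g$.

Then there are $r'$ and $s\in[0,2g]$, with $|r'-r|\le4\tau g$ and $|s-\psi(r)|\le4\tau Lg$, such that $\mathbf x^0$ is a fixed point for
$$
g_J=-\tfrac p{1-p}\bar N_I-s\omega,\qquad X_J=\{x:\omega\cdot(x-x_J^0)\le-r'\}.
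$$
Moreover, $|g_J|\le3g$, the projections computed by group $J$ lie within $r+10\tau g$ of $x_J^0$, and the $I$-blocks of $\nabla f(\mathbf x^0)$ lie within $6\tau Lg$ of $-\bar N_I$.

*Proof.* Let $(r',s)$ range over $[r-4\tau g,r+4\tau g]\times[0,2g]$. Then $|g_J|\le3g$. The forces of group $J$ are $\psi_k\omega$, where
$$\psi_k=\psi(\max\{\delta_k,0\}),\qquad \delta_k=r'+\omega\cdot(u_k-u_0).$$
They depend continuously on $(r',s)$. By (5),
$$
u_k-u_0=-\tfrac{k\gamma}mg_J-(1-\lambda^k)d_0-\sum_{l<k}\big(\tfrac\gamma m+\gamma'\lambda^{k-1-l}\big)\psi_l\,\omega .
$$
The first two terms have total norm at most $2\tau g$, and the coefficients in the sum lie in $[0,\gamma]$. Hence

$$
r'-2\tau g-\tau\bar\psi\le\delta_k\le r'+2\tau g. \tag{8}
$$

At $r'=r-4\tau g$, all $\delta_k\le r$, so $\tilde\psi\le\psi(r)$. At $r'=r+4\tau g$, we have $\tilde\psi\ge\psi(r)$. This follows from (6) if $\bar\psi\ge2g$, and from (8) otherwise. In addition, $s-\min\{\bar\psi,2g\}$ is nonpositive at $s=0$ and nonnegative at $s=2g$.

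The Poincaré–Miranda theorem [15] states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if, for $j=1,2$, its $j$-th component is nonpositive on the lower side and nonnegative on the upper side in coordinate $j$. It gives a point with $\tilde\psi=\psi(r)$ and $s=\min\{\bar\psi,2g\}$.

By (6), $\bar\psi\le2\tilde\psi\le2g$. Thus $s=\bar\psi$, $|s-\psi(r)|\le4\tau Lg$, and (7) holds. The bound on the projections follows from $|u_k-u_0|\le4\tau g$ and $\delta_k\le r+6\tau g$. Finally, an $I$-block of $\nabla f(\mathbf x^0)$ equals
$$
(1-p)(g_J+Le)=-\bar N_I+(1-p)\big(\bar N_I-\tilde N_I+(\psi(r)-s)\omega\big),
$$
and (6) gives $|\bar N_I-\tilde N_I|\le2\tau Lg$. ∎

The next lemma is the central construction. An agent slides past the vertex of a nearly flat cone. Its projections stay away from the vertex, yet its average force lies in the interior of the normal cone at the vertex.

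Below, $\kappa$ is a sufficiently small absolute constant. In Lemma 6.4 and Proposition 6.5, the constants $c$ and those in $\mathcal O(\cdot)$ do not depend on $\kappa$.

**Lemma 6.4.** Let $H\ge2$ and $g,D>0$ satisfy $\tau L\le\kappa$, $\tau g\le\kappa D$, and $\psi(D)\ge g$. Define $g_0=g/50$, $\ell=\tau g_0$, and $\theta=\ell/(4D)$. Let $g_I=0$ and
$$
X_I=\{(\xi,y)\in\mathbb R^2\times\mathbb R:\ y\ge\theta|\xi|\}.
$$
There are $x_I^0$ and $e$, with $|x_I^0|\le2D$ and $L|e|\le36g_0$, for which the first round of group $I$ has the following properties:

(a) every force has norm at most $13g_0$;

(b) every projection has second coordinate at least $\ell/2$;

(c) $-\bar N_I\cdot x\ge c\,\theta g|x|$ for all $x\in X_I$.

*Proof.* **Step 1: Geometry and dynamics.** Note that $\theta\le\kappa$. Define $\delta(\xi,y)=(\theta|\xi|-y)/\sqrt{1+\theta^2}$. This function is convex, and all its subgradients lie within $\theta$ of $(0,0,-1)$. A point with $\delta\le0$ is in $X_I$. A point with $0<\theta\delta<|\xi|$ is at distance $\delta$ from $X_I$, with outward unit normal
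$$(\theta\alpha,-1)/\sqrt{1+\theta^2},\qquad \alpha=\xi/|\xi|.$$

By continuity, choose $0<r_1<r_3<r_{13}\le D$ with $\psi(r_j)=jg_0$. By (5),
$$u_{k+1}=u_k+\gamma(v_k-N_k),\qquad v_k\triangleq-(1-1/m)Ld_k .$$
Choose $e$ so that $v_0=(g_0,0,-a)$, where $a\in\{2g_0,8g_0\}$ is fixed in Step 2. Then $L|e|\le4|v_0|\le36g_0$.

Write $u_k=(\xi_k,y_k)$, $\delta_k=\delta(u_k)$, and $\psi_k=|N_k|$. Start at $\xi_0=(0,\ell)$. The height $y_0$ is determined by a value $\delta_0\in[r_1,r_{13}]$, also fixed in Step 2. Any such choice has $|u_0|\le2D$.

We claim that, as long as $\delta_0,\dots,\delta_k\le r_{13}$ and $k<H$,

$$
\xi_k=\ell\,(k/H,\,1)+\mathcal O(\kappa\ell),\qquad \psi_k=\psi(\max\{\delta_k,0\})\le13g_0, \tag{9}
$$
$$
|\delta_{k+1}-\delta_k-\gamma(a-\psi_k)|\le\gamma g_0/2. \tag{10}
$$

By induction, the earlier forces have norm at most $13g_0$ and $\xi$-component at most $13\theta g_0$. Thus (5) gives $v_l=v_0+\mathcal O(\tau Lg)$ for $l\le k$, and summing the steps gives the estimate of $\xi_k$. Next, $\theta\delta_k\le\theta D=\ell/4<|\xi_k|$, so the description of the distance and normal applies at step $k$. Finally, the subgradient bound gives $\delta_{k+1}-\delta_k=\gamma(a-\psi_k+\mathcal O(\kappa g))$, which is (10) for small $\kappa$.

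**Step 2: An orbit on which the force is spread over time.** Call step $k$ *active* if $\delta_k\ge r_1$. We choose $a$ and $\delta_0$ so that $\delta_k\le r_{13}$ for all $k<H$ and at least $\max\{2,H/25\}$ of these steps are active.

*Case 1: $r_{13}-r_3\ge3\gamma g_0$.* Take $a=2g_0$ and $\delta_0=r_1$. If $\delta_k\le r_3$, then (10) gives $\delta_{k+1}\le r_3+\frac52\gamma g_0\le r_{13}$. If $r_3\le\delta_k\le r_{13}$, it gives $\delta_{k+1}\le\delta_k$. So the bound $r_{13}$ is never exceeded.

Steps $0$ and $1$ are active. An active step lowers $\delta$ by at most $12\gamma g_0$, and an inactive step raises it by at least $\gamma g_0/2$. Hence at most 24 consecutive steps are inactive.

*Case 2: $r_{13}-r_3<3\gamma g_0$.* Take $a=8g_0$ and let $Z=[r_3,r_{13}]$. We construct nested compact intervals $Z_k$ of initial values $\delta_0$, starting from $Z_0=Z$. On $Z_k$, all of $\delta_0,\dots,\delta_k$ lie in $Z$, and $\delta_k$ takes every value in $Z$.

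By (10), on $Z_k$ the value $\delta_k=r_3$ leads to $\delta_{k+1}>r_{13}$, while $\delta_k=r_{13}$ leads to $\delta_{k+1}<r_3$. Since $\delta_{k+1}$ is continuous in $\delta_0$, it maps some compact subinterval $Z_{k+1}\subseteq Z_k$ exactly onto $Z$. For $\delta_0\in Z_{H-1}$, all $H$ steps are active.

In both cases, (9) holds throughout the round, which proves (a). Projection changes $\xi_k$ by at most $\theta D=\ell/4$, which proves (b).

**Step 3: The average force.** Let $\alpha_k=\xi_k/|\xi_k|$ and write $-N_k=\mu_k(-\theta\alpha_k,1)$. Here $\mu_k\ge0$, and $\mu_k\ge g_0/2$ at active steps.

Let $M$ be the number of active steps. For $j\le\lfloor M/2\rfloor$, pair the $j$-th active step with the $(j+\lfloor M/2\rfloor)$-th. This gives at least $M/3\ge H/75$ disjoint pairs $(k,l)$, each with $l-k\ge H/75$.

The directions of $(k/H,1)$ and $(l/H,1)$ then differ by an angle of at least $1/150$. By (9), for small $\kappa$, each pair satisfies $|\alpha_k+\alpha_l|\le2-c$. Consequently,
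$$\Big|\frac1H\sum_k\mu_k\alpha_k\Big|\le\bar\mu-cg .$$
For $x=(\xi,y)\in X_I$, we obtain
$$
-\bar N_I\cdot x\ge\bar\mu y-(\bar\mu-cg)\theta|\xi|\ge cgy .
$$
Since $|x|\le2y/\theta$ on $X_I$, this proves (c). ∎

### 6.3. An error floor for every penalty

**Proposition 6.5.** Let $H\ge2$, $0<g\le\kappa G$, $0<D\le\kappa B$, $\tau L\le\kappa$, and $\tau g\le\kappa D$. The following hold for every $R$.

(i) **[Weak Penalty]** If $\psi(D)\le g$, then $\mathcal E\ge cLD^2$.

(ii) **[Strong Penalty]** If $\psi(D)\ge g$ and $LD^2\le\kappa\tau g^2$, then $\mathcal E\ge c\min\{\tau^2g^3/D,\ LB^2\}$.

*Proof.* (i) Take $n=1$, $X_I=\mathbb R$, $g_I=0$, $x_I^0=0$, and $e=\psi(D)/L$. Group $I$ feels no force, and (5) gives $|u_k|\le\tau g$. Lemma 6.3, with $r=D$ and $\omega=1$, produces a fixed point with $g_J=-s$ and $X_J=(-\infty,-e-r']$.

Let $x_J^*=-e-r'$ and $x_I^*=x_J^*+s/L$. The blocks of $\nabla f(\mathbf x^*)$ are $0$ on $I$ and $-s\le0$ on $J$, so $\mathbf x^*$ is optimal. By Lemma 6.3, $|x_I^*+D|\le8\tau g$. For small $\kappa$, each block of $\mathbf x^*$ is within $2D$ of its initial value, and the instance belongs to $\mathcal P(L,G,B/2)$.

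Set $\varphi(x)=x-x_I^*$ and $h=D/2$. Along the run, $\varphi(u_k)\ge D-9\tau g\ge h$. Every feasible $\mathbf x$ has $x_J\le x_J^*$. If also $\varphi(x_I)\ge h/2$, then (4) gives
$$f(\mathbf x)-f^*\ge\tfrac L2\operatorname{Var}(\mathbf x-\mathbf x^*)\ge LD^2/144 .$$
Lemma 6.1 yields the claim.

(ii) Take group $I$ from Lemma 6.4. Since $|\tilde N_I+Le|\le49g_0\le g\le\psi(D)$, Lemma 6.3 applies with some $r\le D$. Intersect the resulting half-space $X_J$ with the closed ball of radius $2D$ about $x_J^0$. This ball contains all projections computed by group $J$, so $\mathbf x^0$ remains a fixed point with the same run.

Let $\mathbf x^*$ have its $I$-blocks at the vertex $0$. Choose its $J$-blocks to minimize $f$ over their compact sets, with the $I$-blocks held fixed. Every block of $\mathbf x^*$ is within $2D$ of its initial value. Since the losses are linear, each block of $\nabla f$ changes by at most $4LD$ between $\mathbf x^0$ and $\mathbf x^*$. For $i\in I$, Lemma 6.3 therefore gives
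$$
[\nabla f(\mathbf x^*)]_i=-\bar N_I+\mathcal O(LD)=-\bar N_I+\mathcal O(\kappa\theta g),
$$
where we used $\tau g\le D$ and $LD\le\kappa\tau g^2/D=200\kappa\theta g$.

Combine this with Lemma 6.4(c) and the optimality of the $J$-blocks. For small $\kappa$, every feasible $\mathbf x$ satisfies

$$
f(\mathbf x)-f(\mathbf x^*)\ge\langle\nabla f(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge c\,\theta g|x_I|. \tag{11}
$$

Thus $\mathbf x^*$ is optimal. The instance belongs to $\mathcal P(L,G,B/2)$, because $2D\le B/2$, $|g_J|\le3g$, and $L|x_i^*-\bar x^*|\le g+4LD\le2g$.

Apply Lemma 6.1 with $\varphi$ equal to the second coordinate and $h=\ell/2$. Condition (a) follows from Lemma 6.4(b), since every round repeats the first. By (11), condition (b) holds with $\Delta=c\,\theta g\ell$, which is a constant multiple of $\tau^2g^3/D$. ∎

**Proof of Theorem 4.4.** Note that $\epsilon_0\le\min\{G^2/L,\ GB,\ LB^2\}$.

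(i) The stated parameters satisfy $\rho\ge\max\{L,G/B\}$ and $\rho\tau=\frac16(L\epsilon/G^2)^{1/4}\le\frac16$. Moreover,
$$\frac{mB^2}{\tau_\epsilon R_\epsilon}=\frac{LG^2}{\rho^2}=\rho\tau_\epsilon^2G^2=\epsilon.$$
The four terms in Proposition 5.2 are thus at most $144\epsilon$, $6\epsilon$, $4\epsilon$, and $2\epsilon$.

(ii) If $\tau\le\tau_\epsilon$, use Lemma 6.2(a). If $\tau L\ge\kappa^3$, use Lemma 6.2(b). In the remaining case, let
$$
D=\kappa\sqrt{\epsilon/L},\qquad g=DL^{1/3}\tau^{-2/3}.
$$
Then $D\le\kappa B$, and $\tau\ge\tau_\epsilon$ gives $g\le\kappa G$. Furthermore,
$$
\frac{\tau g}D=\frac{LD^2}{\tau g^2}=(\tau L)^{1/3}\le\kappa,\qquad \frac{\tau^2g^3}D=LD^2=\kappa^2\epsilon .
$$
Whatever the value of $\psi(D)$, one part of Proposition 6.5 applies and gives $\mathcal E\ge c\kappa^2\epsilon$.

(iii) The upper bound is Proposition 5.2. For the lower bound, assume $\rho\tau\le\kappa$. Lemma 6.2(a) accounts for the first term of $E$. Take $g=\kappa G$ and $D=g/\rho$, so that $\psi(D)=g$. Proposition 6.5(i) accounts for the second term. If $L\le\kappa\rho^2\tau$, Proposition 6.5(ii) accounts for the third. Otherwise,
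$$\rho\tau^2=(\rho^2\tau)(\rho\tau)/\rho^2\le L/\rho^2,$$
and the third term is at most the second.

(iv) Take $n=1$, $\bar x^0=0$, and $e=G/(4L)$. Give agent $i$ the loss gradient $g_i=Lx_i^0$ and the set $X_i=\{(1+L/\rho)x_i^0\}$. This instance belongs to $\mathcal P(L,G,B)$, and its average loss is zero.

Each agent has $N_0=-g_i=-Ld_0$, so by (5) no iterate moves. Since $|x_i^0|\ge G/(12L)$, we have $\operatorname{dist}(\widehat x_i,X_i)\ge G/(12\rho)$. By (4),
$$
f^*-f(\widehat{\mathbf x})=\big((1+L/\rho)^2-1\big)\tfrac L2\operatorname{Var}(\mathbf x^0)\ge\frac{G^2}{72\rho}.
$$
This proves the objective bound when $\rho\le(G/B)\sqrt{R/m}$. For larger $\rho$, use the one-dimensional instance from the proof of Lemma 6.2(a). Since $1/\tau\ge\rho$ and $R\ge m$, it has
$$
f(\widehat{\mathbf x})-f^*\ge\min\Big\{\frac{GB}4,\frac{mB^2}{16\tau R}\Big\}\ge\frac{GB}{16}\sqrt{\frac mR}.\qquad∎
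$$

## 7. CONCLUSION

We showed that PCE-FedAvg with at least two local steps has communication complexity $\Theta(mL^{1/4}G^{3/2}B^2\epsilon^{-7/4})$ under the best choice of stepsize, penalty, and output rule. The quadratic penalty followed by one local projection attains this complexity. Without the projection, the two-sided $\epsilon^{-2}$ guarantee of [1] is tight.

As in [1], the stepsize and penalty are constant over time and common to all agents, and the initial point is arbitrary. Our lower bound does not cover time-varying or agent-specific parameters, or drift correction. Finding the exact complexity of those variants is a natural next step.
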